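# A universal Gaussian law for the rankings visited by Jäger's learning algorithm for finite maximum entropy grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which constraint rankings Jäger's learning algorithm visits when it runs for a long time with constant gain $\eta$. The generator is assumed finite, every candidate must have positive probability in the learning data, and directions in which the algorithm cannot move are factored out.

For every $\eta>0$, the stationary probability of a ranking $r$ turns out to be $\exp(-\|r\|^2/2\eta+O(\|r\|))$ as $\|r\|\to\infty$. Almost surely, the rankings visited in the first $n$ steps are the grid points of a Euclidean ball of radius $\sqrt{2\eta\ln n}$, up to a boundary layer of bounded width. Neither the quadratic term nor the radius depends on the constraints or the data.

If the data themselves come from a maximum entropy grammar, we obtain sharper bounds, uniform in $\eta$. We also find the exact small-gain asymptotics of the stationary probabilities and the exponential order of the mean time needed to leave a ball about the target ranking. For such data, a single input and binary constraints, the stationary distribution has a closed form.

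## Notation and abbreviations

| | |
|---|---|
| $\Vert v\Vert$, $\langle v,w\rangle$ | Euclidean norm and scalar product |
| $\overline{\mathrm B}_\rho(x)$ | closed Euclidean ball of radius $\rho$ about $x$ |
| $t^+$ | $\max\{t,0\}$ |
| $\mathrm{KL}$ | Kullback-Leibler divergence |
| $C$, $O(\cdot)$ | positive constant that may change from line to line, and bound with such a constant; unless stated otherwise, it depends only on generator, constraints and empirical distribution |

## Introduction

Our purpose is to find out which grammars a learner passes through if it never stops learning. A maximum entropy grammar (Goldwater and Johnson, 2003) is specified by a vector $r$ of constraint ranks. The algorithm of Jäger (2003) compares each observed output with an output generated by the current grammar. It then shifts $r$ by $\eta$ times the difference in constraint violations.

Fischer (2005) gave conditions under which, for constant gain $\eta$, the rankings approach a stationary distribution $\pi_\eta$. He showed that for small $\eta$ they remain near the optimal ranking for a long time, and he pointed out that sooner or later they stray from it. We ask where they go.

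Two guesses suggest themselves. The algorithm descends a dual function $f_{pot}$ whose large level sets are nearly polytopes, so the explored region might look like such a polytope. Moreover, steps and drift are bounded, so $\pi_\eta$ might have exponential tails, as in the general bounds of Hajek (1982).

Both guesses are wrong. Let the generator be finite, let all candidates have positive empirical probability, and factor out the directions in which no update is possible. Then for every gain
$$\ln\pi_\eta(r)=-\frac{\|r\|^2}{2\eta}+O(\|r\|)\qquad\text{as }\|r\|\to\infty,$$
with an error constant depending on $\eta$. The region explored in $n$ steps is a round ball of radius $\sqrt{2\eta\ln n}$, up to bounded error. If the data are generated by a ranking $\hat r$, the same Gaussian, centred at $\hat r$, describes $\pi_\eta$ on all scales.

Earlier work on stationary distributions of stochastic gradient algorithms mostly concerns small gain. On the scale $\sqrt\eta$ there is a Gaussian limit (Pflug, 1986; Chen et al., 2021). Its covariance is a multiple of the identity when the noise covariance is proportional to the Hessian (cf. Mandt et al., 2017). Wang et al. (2026) and Seo (2026) bound the error of the Gaussian approximation, but additive errors do not determine the probabilities of rare rankings. Azizian et al. (2024) reach these on the logarithmic scale as $\eta\to0$, through a quasi-potential that is in general defined by a variational problem. Our first result gives the exact tail exponent at every fixed gain. For data generated by a ranking, our small-gain formula is explicit and has relative error $o(1)$.

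Two ingredients have important precedents. The first is the boundedness theorem for the perceptron (Block and Levin, 1970). We use an intersection of cylinders of the kind Amaldi and Hauser (2005) constructed for that theorem; see Adler et al. (2005) and Harks (2026) for related invariant sets. What we add is that the squared distance from this body is a Lyapunov function sharp enough to give the exact exponent. The second is the exchange of observed and simulated data, which cancels normalizing constants as in Murray et al. (2006). It yields a symmetry of the type studied by Lebowitz and Spohn (1999).

Chapter 1 fixes the setting, collects elementary estimates and solves a special case. Chapter 2 contains the main theorems, and chapter 3 discusses their meaning and their limits. The convex body is constructed in appendix A.

# Chapter 1. Jäger's algorithm as a walk on a grid

Section 1.1 states the hypotheses. In section 1.2 we estimate the probabilities of single steps and of paths. Section 1.3 treats a case in which the stationary distribution can be written down.

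## 1.1 Grammars, learning data and hypotheses

Each input $i\in I$ has a non-empty set $O_i$ of output candidates. The generator is $G=\{(i,o)\mid i\in I,\ o\in O_i\}$, and the feature function $c\colon G\to\mathbb N_0^N$ counts constraint violations. A ranking $r\in\mathbb R^N$ defines
$$p_r(o|i):=\frac{e^{-\langle r,c(i,o)\rangle}}{Z_r(i)},\qquad Z_r(i):=\sum_{o\in O_i}e^{-\langle r,c(i,o)\rangle}.$$

Let $p_{emp}$ be a distribution on $G$. In one learning step at ranking $r$, a pair $(i,x)$ is drawn from $p_{emp}$ and an output $h$ is drawn from $p_r(\cdot|i)$. The ranking then moves to
$$r+\eta z,\qquad z:=c(i,h)-c(i,x).$$
Denote by $\mu_r$ the distribution of $z$, and set
$$D:=\{c(i,h)-c(i,x)\mid i\in I,\ h,x\in O_i\}.$$
This set is symmetric and contains $0$. Except in section 3.2, we assume that

**(H1)** $G$ is finite,

**(H2)** $p_{emp}(i,o)>0$ for all $(i,o)\in G$,

**(H3)** $D$ spans $\mathbb R^N$, where $N\ge1$.

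Hypothesis (H3) is a normalization. The component of $r$ orthogonal to $D$ never changes and has no influence on $p_r$. If $D$ spans a smaller non-zero subspace, our arguments apply within that subspace.

Some results need a further hypothesis, which will always be mentioned:

**(H4)** there is $\hat r\in\mathbb R^N$ with $p_{emp}(o|i)=p_{\hat r}(o|i)$ for all $(i,o)\in G$.

Let $\Lambda\subseteq\mathbb Z^N$ be the lattice generated by $D$, and let $\det\Lambda$ be the volume of its fundamental cell. Starting from $R_0=r_s$, the rankings $(R_n)$ form a Markov chain on $S_\eta:=r_s+\eta\Lambda$. Write $\mathbf P$ for its transition matrix. Every $\mu_r$ has support $D$, so the chain is irreducible and aperiodic.

We abbreviate the dual function $f_{pot}(r):=-\sum p_{emp}(i,o)\ln p_r(o|i)$ to $f$. Differentiation gives
$$\sum_z\mu_r(z)\,z=-\nabla f(r).\tag{1.1}$$
The Hessian of $f$ is the covariance matrix of $c(i,\cdot)$ under $p_r(\cdot|i)$, averaged over the inputs. By (H3) it is positive definite.

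## 1.2 Probabilities of steps and paths

Set
$$\ell:=\max_{z\in D}\|z\|,\qquad \sigma(r):=\max_{z\in D}\langle r,z\rangle,\qquad m:=\max_i\#O_i,\qquad \kappa:=\frac{m}{\min p_{emp}}.$$
By (H3) there is $b\in(0,\ell]$ with $\sigma(r)\ge b\|r\|$. For each $r$ choose $z(r)\in D\setminus\{0\}$ with $\langle r,z(r)\rangle=\sigma(r)$.

**Lemma 1.1.** *For all $r\in\mathbb R^N$ and $z\in D$:*

*(i) $\kappa^{-1}e^{-\sigma(r)}\le\mu_r(z)\le\kappa e^{-\langle r,z\rangle}$.*

*(ii) $\mu_r(-z(r))\ge1/\kappa$ and $\mu_r(0)\ge1/\kappa$.*

*(iii) The first and second derivatives of $\ln\mu_r(z)$ with respect to $r$ are bounded by a constant.*

*(iv) Under (H4), $\mu_r(-z)=e^{\langle r-\hat r,z\rangle}\mu_r(z)$.*

*Proof.* The number $\mu_r(z)$ is the sum of $p_{emp}(i,x)\,p_r(h|i)$ over the triples with $c(i,h)-c(i,x)=z$. Moreover,
$$p_r(h|i)^{-1}=\sum_{o\in O_i}e^{\langle r,c(i,h)-c(i,o)\rangle}.$$
For such a triple, the last sum lies between $e^{\langle r,z\rangle}$ and $me^{\sigma(r)}$. This gives (i).

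If $z(r)=c(i,x)-c(i,h)$, then $h$ minimizes $\langle r,c(i,\cdot)\rangle$, so $p_r(h|i)\ge1/m$. The triples with $h=x$ contribute at least $\min p_{emp}$ to $\mu_r(0)$. This gives (ii).

The gradient and the Hessian of $\ln p_r(h|i)$ are bounded. Hence the first and second derivatives of $p_r(h|i)$ are at most $Cp_r(h|i)$ in absolute value. This property passes to positive linear combinations and implies (iii).

For (iv), exchange $x$ and $h$ and use
$$p_{\hat r}(h|i)\,p_r(x|i)=e^{\langle r-\hat r,z\rangle}\,p_{\hat r}(x|i)\,p_r(h|i).\qquad\square$$

**Lemma 1.2.** *There is a constant $C$ such that for all $\eta>0$, all $y,r\in S_\eta$ and all integers $n\ge C\big(1+(\|y\|+\|r\|)/\eta\big)$,*
$$\mathbf P^n(y,r)\ge\exp\Big(-\frac{\|r\|^2}{2\eta}-C(1+\eta)n\Big).$$

*Proof.* Define the descent from $r$ by $r_0:=r$ and $r_{j+1}:=r_j-\eta z(r_j)$. Stop it on reaching the ball $B:=\overline{\mathrm B}_{\eta\ell^2/b}(0)$. We have
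$$\|r_{j+1}\|^2\le\|r_j\|^2-2\eta\sigma(r_j)+\eta^2\ell^2.\tag{1.2}$$
Outside $B$ the right-hand side is at most $\|r_j\|^2-\eta b\|r_j\|$, so the norm decreases by at least $\eta b/2$. The descent therefore has at most $2\|r\|/(\eta b)$ steps. By lemma 1.1(ii), each has probability at least $1/\kappa$.

For the reversed steps, use lemma 1.1(i), the bound $\sigma(r_{j+1})\le\sigma(r_j)+\eta\ell^2$, and (1.2):
$$\mathbf P(r_{j+1},r_j)\ge\frac1\kappa\exp\Big(-\frac{\|r_j\|^2-\|r_{j+1}\|^2}{2\eta}-\frac32\eta\ell^2\Big).$$
The quadratic terms telescope when these bounds are multiplied.

Two grid points in $B$ differ by $\eta$ times one of finitely many elements of $\Lambda$. They can thus be joined by at most $C$ steps within $\overline{\mathrm B}_{C\eta}(0)$, each of probability at least $\kappa^{-1}e^{-C\eta}$.

Now descend from $y$, cross $B$, and climb the descent from $r$ backwards. Fill the remaining time with zero steps. $\square$

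## 1.3 An exactly solvable case

When there is only one input, we drop it from the notation.

**Proposition 1.1.** *Suppose there is a single input, all constraints are $\{0,1\}$-valued, and (H4) holds. Set $a:=\hat r+\frac\eta2(1,\dots,1)$. Then for every $\eta>0$ the chain is reversible, with stationary distribution*
$$\pi_\eta(r)\ \propto\ Z_r\,e^{-\|r-a\|^2/2\eta},\qquad r\in S_\eta.$$
*Moreover, $\sum_r\pi_\eta(r)\,p_r(o)=p_{emp}(o)$ for every output $o$.*

*Proof.* Since $c_j^2=c_j$, we have $p_{emp}(h)\propto\exp\big(-\langle a,c(h)\rangle+\eta\|c(h)\|^2/2\big)$. Define $\pi_\eta$ by the stated formula, which is summable. Completing the square gives
$$\pi_\eta(r)\,p_r(h)=\mathrm{const}\cdot p_{emp}(h)\,e^{-\|r+\eta c(h)-a\|^2/2\eta}.\tag{1.3}$$
Put $r':=r+\eta(c(h)-c(x))$, so that $r'+\eta c(x)=r+\eta c(h)$. By (1.3),
$$\pi_\eta(r)\,p_{emp}(x)\,p_r(h)=\pi_\eta(r')\,p_{emp}(h)\,p_{r'}(x),$$
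which yields detailed balance. The last assertion follows by summing (1.3) over $r$, because the set $S_\eta+\eta c(h)$ does not depend on $h$. $\square$

For two candidates the chain is an up-and-down design with logistic response. Discrete normal mixtures are known to arise in that setting (Durham and Flournoy, 1995). Bolsinova et al. (2022) obtain a known stationary distribution for a rating system by designing the update to that end, whereas here the algorithm is left unchanged.

# Chapter 2. The form of the stationary distribution

We return to arbitrary finite grammars. Section 2.1 determines the tails of $\pi_\eta$ for every gain, and section 2.2 refines the estimate under (H4). Section 2.3 applies both results to the trajectory of a single learner.

## 2.1 Arbitrary data and arbitrary step size

A step $z$ increases $\|r\|^2/2\eta$ by $\langle r,z\rangle+\eta\|z\|^2/2$. By lemma 1.1(i), the first term is paid for by the small probability of the step. The second term is not, and steps nearly perpendicular to $r$ could let it accumulate. We remove it by measuring distance from a suitable convex body instead of from the origin.

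Let $K$ be the body of lemma A.1, and set
$$M_0:=\ln(4\kappa^2\#D),\qquad M:=M_0+\eta\ell^2,\qquad V(r):=\exp\Big(\frac{\operatorname{dist}(r,MK)^2}{2\eta}\Big).$$
Further, put
$$\rho_0:=M\max_{y\in K}\|y\|,\qquad \rho_1:=(\ln2+\eta\ell^2+\ell\rho_0)/b.$$
Both radii are at most $C(1+\eta)$.

**Lemma 2.1.** *We have $\mathbf PV\le(1+\frac1{4\kappa})V$ everywhere. If $\|r\|>\rho_1$, then*
$$V(r-\eta z(r))\le\tfrac12V(r)\qquad\text{and}\qquad\mathbf PV(r)\le\big(1-\tfrac1{4\kappa}\big)V(r).$$

*Proof.* Let $\Pi(r)$ be the point of $MK$ nearest to $r$. The vector $v(r):=r-\Pi(r)$ is the gradient of $\frac12\operatorname{dist}(r,MK)^2$, and it is an outer normal of $MK$ at $\Pi(r)$.

Let $z\in D$. If $\langle v(r),z\rangle>0$, then lemma A.1 gives $\langle\Pi(r),z\rangle\ge M$. In every case, therefore,
$$\langle v(r),z\rangle\le(\langle r,z\rangle-M)^+.$$
Integrating along the step, we obtain
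$$J(r,z):=\ln\frac{V(r+\eta z)}{V(r)}=\int_0^1\langle v(r+t\eta z),z\rangle\,dt\ \le\ (\langle r,z\rangle-M_0)^+.\tag{2.1}$$
Distinguish whether or not $\langle r,z\rangle\le M_0$, and use lemma 1.1(i) in the latter case. This gives
$$\mu_r(z)\,e^{J(r,z)}\le\mu_r(z)+\kappa e^{-M_0}=\mu_r(z)+\frac1{4\kappa\,\#D}.\tag{2.2}$$
Summation over $z$ proves the first claim.

For $z=-z(r)$, the integrand in (2.1) is at most $-b\|r\|+\eta\ell^2+\ell\rho_0$. If $\|r\|>\rho_1$, this is less than $-\ln2$. By lemma 1.1(ii), the left-hand side of (2.2) is then at most $\mu_r(z)-1/(2\kappa)$ for this particular $z$. Summing again completes the proof. $\square$

**Theorem 2.1 (Universal Gaussian tails).** *Assume (H1)–(H3). For every $\eta>0$ the chain has a unique stationary distribution $\pi_\eta$, and for all $r\in S_\eta$*
$$\Big|\ln\pi_\eta(r)+\frac{\|r\|^2}{2\eta}\Big|\ \le\ C\Big(1+\frac1\eta\Big)\big(1+\eta+\|r\|\big).$$
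*The constant $C$ depends neither on $\eta$ nor on the initial ranking.*

*Proof.* Since $V\ge1$, lemma 2.1 gives $\mathbf PV\le V-1/(4\kappa)$ outside a finite set. By Foster's criterion (Brémaud, 1999), the chain is positive recurrent.

Since $0\in K$, we have $V\le V_0:=e^{\rho_1^2/2\eta}$ on $\overline{\mathrm B}_{\rho_1}(0)$. Hence
$$\mathbf PV\le\big(1-\tfrac1{4\kappa}\big)V+\tfrac1{2\kappa}V_0$$
everywhere. Iterating this inequality and using $\mathbf P^n(r_s,\cdot)\to\pi_\eta$ together with Fatou's lemma, we get
$$\sum_r\pi_\eta(r)V(r)\le2V_0.\tag{2.3}$$
Now
$$\operatorname{dist}(r,MK)^2\ge\big((\|r\|-\rho_0)^+\big)^2\ge\|r\|^2-2\rho_0\|r\|.$$
Thus $\pi_\eta(r)\le2V_0/V(r)$ is the required upper bound.

For the lower bound, put $\rho_2:=\rho_0+(\rho_1^2+2\eta\ln4)^{1/2}\le C(1+\eta)$. Outside $\overline{\mathrm B}_{\rho_2}(0)$ we have $V\ge4V_0$. By (2.3), this ball has stationary probability at least $1/2$.

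We can choose one $n\le C(1+\eta+\|r\|)/\eta$ for which lemma 1.2 applies to all grid points $y$ of the ball. Then
$$\pi_\eta(r)=\sum_y\pi_\eta(y)\,\mathbf P^n(y,r)\ge\frac12\exp\Big(-\frac{\|r\|^2}{2\eta}-C(1+\eta)n\Big).\qquad\square$$

For fixed $\eta$, the linear order of the error cannot be improved, even by moving the centre. In proposition 1.1 the correction is $\ln Z_r$, and $\ln Z_r+\ln Z_{-r}\ge b\|r\|$.

## 2.2 Learning data of Gibbs form

Throughout this section we assume (H4) and write $u:=r-\hat r$. Let $\Sigma$ be the Hessian of $f$ at $\hat r$. At $\hat r$, the observed and generated outputs are conditionally independent with the same distribution. Hence
$$\nabla f(\hat r)=0,\qquad\sum_z\mu_{\hat r}(z)\,zz^{\mathsf T}=2\Sigma.\tag{2.4}$$
The function $f$ is convex, and uniformly so on $\overline{\mathrm B}_1(\hat r)$. Thus for some $\beta>0$
$$\langle\nabla f(r),u\rangle\ge\beta\|u\|\,s(r),\qquad s(r):=\min\{1,\|u\|\}.\tag{2.5}$$

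Let $\varphi_t(r)$ be the solution of the mean ODE $\dot\varphi=-\nabla f(\varphi)$ starting at $r$. By (2.5), $\|\varphi_t(r)-\hat r\|$ decreases to zero exponentially fast, uniformly for bounded $r$.

With $\Delta$ denoting the Laplacian, define
$$k(r):=\frac12\sum_z\mu_r(z)\|z\|^2-\Delta f(r),\qquad A(r):=\exp\int_0^\infty k(\varphi_t(r))\,dt.$$
By (1.1) and lemma 1.1(iii), $k$ is bounded and Lipschitz. By (2.4), $k(\hat r)=0$. Hence $|k|\le Cs$, and $A$ is positive and continuous with $A(\hat r)=1$. Prefactors of this type are familiar from the small-noise analysis of diffusions (cf. Bouchet and Reygner, 2016).

**Theorem 2.2 (Gaussian law on all scales).** *Assume (H1)–(H4).*

*(i) For all $\eta>0$ and $r\in S_\eta$,*
$$\Big|\ln\big(\eta^{-N/2}\pi_\eta(r)\big)+\frac{\|r-\hat r\|^2}{2\eta}\Big|\le C\big(1+\eta+\|r-\hat r\|\big),$$
*where $C$ depends neither on $\eta$ nor on the initial ranking.*

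*(ii) As $\eta\to0$,*
$$\pi_\eta(r)=(1+o(1))\,\det\Lambda\,\Big(\frac{\eta}{2\pi}\Big)^{N/2}A(r)\,\exp\Big(-\frac{\|r-\hat r\|^2}{2\eta}\Big),$$
*uniformly in the initial ranking and in the grid points $r$ of any fixed bounded set.*

The proof occupies the next three subsections.

### 2.2.1 Comparison with the Gaussian

Set $\gamma(r):=e^{-\|u\|^2/2\eta}$ and $g:=\pi_\eta/\gamma$. Define
$$\omega(r,z):=\ln\frac{\mu_{r+\eta z}(z)}{\mu_r(z)}+\frac\eta2\|z\|^2,\qquad T\phi(r):=\sum_z\mu_r(z)\,e^{\omega(r,z)}\phi(r+\eta z).$$
Lemma 1.1(iv), applied at $r+\eta z$, gives
$$\gamma(r+\eta z)\,\mu_{r+\eta z}(-z)=\gamma(r)\,\mu_r(z)\,e^{\omega(r,z)}.\tag{2.6}$$
Stationarity of $\pi_\eta$ therefore reads $Tg=g$. Iterating, and writing $z_j:=(R_{j+1}-R_j)/\eta$, we obtain
$$g(r)=\mathrm E_r\Big[\exp\Big(\sum_{j<n}\omega(R_j,z_j)\Big)\,g(R_n)\Big].\tag{2.7}$$

Taking the divergence in (1.1) shows that $\sum_z\langle\nabla_r\mu_r(z),z\rangle=-\Delta f(r)$. Lemma 1.1(iii) and Taylor's formula now yield, uniformly in $r$,
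$$|\omega(r,z)|\le C\eta,\qquad\sum_z\mu_r(z)\,\omega(r,z)=\eta k(r)+O(\eta^2).\tag{2.8}$$

Let $\chi(r):=(\|u\|^2+\eta)^{1/2}$.

**Lemma 2.2.** *There are constants $\alpha,L\ge1$ such that the following holds for all sufficiently small $\eta$. Put*
$$\psi_\pm:=e^{\pm\alpha\chi},\qquad B_\eta:=S_\eta\cap\overline{\mathrm B}_{L\sqrt\eta}(\hat r),\qquad g^*:=\max_{B_\eta}\frac g{\psi_+},\qquad w:=\frac g{g^*},\qquad w_*:=\min_{B_\eta}\frac w{\psi_-}.$$
*Then $w_*\psi_-\le w\le\psi_+$ on all of $S_\eta$.*

*Proof.* For small $\eta$, the set $B_\eta$ is non-empty and $\eta\ell\le\chi/2$. The gradient of $\chi$ is $u/\chi$, and its Hessian has norm at most $1/\chi$. Hence
$$\chi(r+\eta z)-\chi(r)=\eta\langle u,z\rangle/\chi+O(\eta^2/\chi).$$
Expanding the exponential and using (1.1) and (2.8), we find
$$\frac{T\psi_\pm}{\psi_\pm}-1=\eta k\mp\alpha\eta\,\frac{\langle\nabla f,u\rangle}{\chi}+O_\alpha\Big(\eta^2\big(1+\tfrac1\chi\big)\Big),$$
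where the last constant depends on $\alpha$.

Let $r\notin B_\eta$ and $L^2\eta\le1$. Then $\chi\le\sqrt2\|u\|$ and $s\ge L\sqrt\eta$. By (2.5), $\langle\nabla f,u\rangle/\chi\ge\beta s/\sqrt2$. Also $\eta^2(1+1/\chi)\le2\eta s/L^2$.

Choose $\alpha$ so that $\alpha\beta s/\sqrt2\ge|k|+2s$ everywhere. Then choose $L$ so that the error term is at most $\eta s$. It follows that
$$T\psi_+<\psi_+\quad\text{and}\quad T\psi_->\psi_-\qquad\text{outside }B_\eta.$$

By (2.6), the time-reversed chain has transition operator $\phi\mapsto T(g\phi)/g$. This chain is irreducible and has a stationary distribution, so it hits $B_\eta$ almost surely. Until it does, $\psi_+/g$ evaluated along its path is a positive supermartingale. Optional stopping gives $\psi_+/g\ge1/g^*$ everywhere, that is, $w\le\psi_+$.

Now put $\zeta:=w_*\psi_--w$. Then $\zeta\le0$ on $B_\eta$, and $T\zeta\ge\zeta$ outside $B_\eta$. Suppose $\zeta$ were positive somewhere. Since $\psi_-/\psi_+$ vanishes at infinity, $\zeta/\psi_+$ would attain a positive maximum $\lambda$ at some $r\notin B_\eta$. This would give
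$$\zeta(r)\le T\zeta(r)\le\lambda T\psi_+(r)<\lambda\psi_+(r)=\zeta(r),$$
a contradiction. $\square$

### 2.2.2 The central region

**Lemma 2.3.** *For every fixed $L'$, we have $w\to1$ uniformly on $S_\eta\cap\overline{\mathrm B}_{L'\sqrt\eta}(\hat r)$ as $\eta\to0$. Moreover, $g^*=(1+o(1))\det\Lambda\,(\eta/2\pi)^{N/2}$. Both limits are uniform in the initial ranking.*

*Proof.* We use the coordinate $\xi:=u/\sqrt\eta$ and first prove equicontinuity. In this part, constants may depend on $L'$.

Let $r\ne r'$ be grid points with $\|\xi\|,\|\xi'\|\le L'$ and $\delta:=\|\xi-\xi'\|\le1$. Then $\delta\ge\sqrt\eta\ge\eta$, so $n:=\lceil\delta/\eta\rceil$ satisfies $\delta\le n\eta\le2\delta$. By lemma 2.2, $w\le C$ at all points reachable from $r$ or $r'$ in $n$ steps. Equations (2.7) and (2.8) give
$$w(r)=\mathrm E_r\,w(R_n)+O(\delta).$$

Let $(W_j)$ be the random walk from $0$ with independent steps of law $\mu_{\hat r}$. It has mean zero. The function $y\mapsto\mathrm{KL}(\mu_{\hat r}\|\mu_y)$ has its minimum $0$ at $\hat r$, and its second derivatives are bounded by lemma 1.1(iii). So it is at most $C\|y-\hat r\|^2$.

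By the chain rule, the divergence of the law of $(r+\eta W_j)_{j\le n}$ from that of $(R_j)_{j\le n}$ is at most
$$C\sum_{j<n}\mathrm E\|u+\eta W_j\|^2\le Cn\big(L'^2\eta+n\eta^2\ell^2\big)\le C\delta.$$
Pinsker's inequality now yields
$$w(r)=\mathrm E\,w(r+\eta W_n)+O(\sqrt\delta),$$
and the same holds at $r'$.

For $y\in\Lambda$, the laws of $W_n$ and $W_n+y$ differ by at most $C\|y\|/\sqrt n$ in total variation. To see this for $y\in D\setminus\{0\}$, write $\mu_{\hat r}$ as a mixture having the uniform distribution on $\{0,y\}$ as one component. Condition on which steps use that component and on the values of all other steps. If $\nu$ steps use it, then $W_n$ is a translate of $y$ times a $\operatorname{Bin}(\nu,\frac12)$ variable. Shifting it by $y$ costs at most $C/\sqrt{\nu+1}$, and the expectation of this bound is at most $C/\sqrt n$. A general $y\in\Lambda$ is a sum of at most $C\|y\|$ elements of $D$.

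Take $y=(r'-r)/\eta$, whose length is $\delta/\sqrt\eta$. We conclude that
$$|w(r)-w(r')|\le C\|\xi-\xi'\|^{1/2}.$$

Now consider any sequence of gains tending to zero, with arbitrary initial rankings. In the coordinate $\xi$, the grids are translates of $\sqrt\eta\Lambda$. By the Arzelà-Ascoli argument, along a subsequence $w$ converges locally uniformly to a continuous function $w_\infty(\xi)$. Lemma 2.2 gives $0\le w_\infty\le1$, and the choice of $g^*$ shows that the value $1$ is attained. Since $w\le e^{\alpha(1+\|\xi\|)}$, the Riemann sums below converge to their integrals.

Fix $\theta\in\mathbb R^N$ and let $\phi:=e^{\mathrm i\langle\theta,\xi\rangle}$. Taylor's formula, (1.1) and (2.4) give
$$\frac{\mathbf P\phi-\phi}{\eta}=\phi\cdot\Big(-\mathrm i\langle\theta,\Sigma\xi\rangle-\langle\theta,\Sigma\theta\rangle+O_\theta\big(\sqrt\eta\,(1+\|\xi\|^2)\big)\Big).$$
Stationarity means $\sum_{S_\eta}w\gamma\,(\mathbf P\phi-\phi)=0$. Multiply by $\eta^{N/2-1}$ and pass to the limit. The Fourier transform
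$$F(\theta):=\int e^{\mathrm i\langle\theta,\xi\rangle}\,w_\infty(\xi)\,e^{-\|\xi\|^2/2}\,d\xi$$
then satisfies
$$\langle\Sigma\theta,\nabla F(\theta)\rangle+\langle\theta,\Sigma\theta\rangle F(\theta)=0.$$
Thus $F(\theta)e^{\|\theta\|^2/2}$ is constant along every curve $t\mapsto e^{-t\Sigma}\theta$, and all these curves tend to $0$. It follows that $F(\theta)=F(0)e^{-\|\theta\|^2/2}$. So $w_\infty$ is constant, and the constant is $1$.

Finally, $1=g^*\sum w\gamma$, while $\eta^{N/2}\det\Lambda\sum w\gamma\to(2\pi)^{N/2}$. Every sequence has a subsequence with these limits, which proves the lemma. $\square$

### 2.2.3 Proof of theorem 2.2

We have $\pi_\eta=g^*w\gamma$, and lemma 2.3 implies $w_*\to1$. Lemmas 2.2 and 2.3 therefore prove (i) for all $\eta$ below some constant $\eta_0$. For $\eta\ge\eta_0$, assertion (i) follows from theorem 2.1, because in that range both $\ln\eta$ and $(\|r\|^2-\|u\|^2)/2\eta$ are $O(1+\eta+\|u\|)$.

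Since $A$ is positive and continuous, (ii) follows if $w(r_\eta)\to A(r)$ whenever $\eta\to0$ and the grid points $r_\eta$ tend to $r$. Fix $t>0$, put $n:=\lfloor t/\eta\rfloor$, and start the chain at $r_\eta$.

The steps are bounded and the drift is Lipschitz. By Doob's and Gronwall's inequalities,
$$\max_{j\le n}\|R_j-\varphi_{j\eta}(r)\|\to0\quad\text{in probability}.\tag{2.9}$$
This is the usual mean ODE approximation (cf. Fischer, 2005: proposition 2.4).

By (2.8), the sum $\sum_{j<n}\big(\omega(R_j,z_j)-\eta k(R_j)\big)$ is a martingale of variance $O(n\eta^2)$ plus a remainder $O(n\eta^2)$. Hence
$$\sum_{j<n}\omega(R_j,z_j)\to\int_0^tk(\varphi_{t'}(r))\,dt'\quad\text{in probability}.$$
Both this sum and $R_n$ stay bounded as $\eta\to0$. Insert the bounds of lemma 2.2 into (2.7). By bounded convergence, every limit point of $w(r_\eta)$ lies between the two numbers
$$\exp\Big(\int_0^tk(\varphi_{t'}(r))\,dt'\ \mp\ \alpha\|\varphi_t(r)-\hat r\|\Big).$$
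Both tend to $A(r)$ as $t\to\infty$. $\square$

## 2.3 Visited rankings and sojourn times

**Theorem 2.3 (Shape of the explored region).** *Assume (H1)–(H3), fix $\eta>0$ and an initial ranking, and set $t_n:=\sqrt{2\eta\ln n}$. With probability one, for all sufficiently large $n$,*
$$S_\eta\cap\overline{\mathrm B}_{t_n-d}(a)\ \subseteq\ \{R_0,\dots,R_n\}\ \subseteq\ \overline{\mathrm B}_{t_n+d}(a),$$
*where $a=0$ and $d=C(1+\eta)$. If (H4) holds as well, one may take $a=\hat r$ and $d=C\eta$. The constants $C$ depend neither on $\eta$ nor on the initial ranking.*

*Proof.* Write $C'$ for constants that may depend on $\eta$ and $r_s$. Theorems 2.1 and 2.2(i) both have the form
$$\Big|\ln\pi_\eta(r)+\frac{\|r-a\|^2}{2\eta}\Big|\le\lambda\|r-a\|+C',\tag{2.10}$$
with $\lambda=C(1+1/\eta)$ and $\lambda=C$, respectively. We prove the inclusions with $d:=2\lambda\eta$.

*Outer inclusion.* Stationarity gives $\mathbf P^n(r_s,\cdot)\le\pi_\eta/\pi_\eta(r_s)$. Summing (2.10) over the exterior of the ball, we find for large $n$
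$$\mathrm P\big(\|R_n-a\|>t_n+d\big)\le C'\,t_n^N\,n^{-1}e^{-\lambda t_n}.$$
This is summable in $n$. The Borel-Cantelli lemma and $t_n\uparrow\infty$ give the inclusion.

*Inner inclusion.* For $r\ne y$, let $q(y,r)$ be the probability that the chain started at $y$ visits $r$ before it returns to $y$. Passages from $r_s$ to $r$ alternate with passages from $r$ to $r_s$, so the two have the same long-run frequency:
$$\pi_\eta(r_s)\,q(r_s,r)=\pi_\eta(r)\,q(r,r_s).$$

We claim that $q(r,r_s)\ge1/C'$ for all $r\ne r_s$. Let $\|r\|>\rho_1$. With probability at least $1/\kappa$, the first step goes to $r-\eta z(r)$ and at least halves $V$. By lemma 2.1, $V(R_n)$ is a supermartingale until the chain enters $\overline{\mathrm B}_{\rho_1}(0)$. With conditional probability at least $1/2$, the chain therefore enters that ball before returning to $r$.

From each of the finitely many grid points of the ball, fix a path to $r_s$. These paths avoid all but finitely many $r$, which proves the claim for all other $r$. The finitely many exceptions are covered by irreducibility.

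Together with (2.10), the claim gives
$$q(r_s,r)\ge\frac{e^{\lambda t_n}}{C'n}\qquad\text{whenever }r\ne r_s\text{ and }\|r-a\|\le t_n-d.$$
Excursions from $r_s$ are independent. The probability that the first $\lfloor n\pi_\eta(r_s)/2\rfloor$ of them miss one of these points is thus at most $C't_n^N\exp(-e^{\lambda t_n}/C')$. This is summable in $n$. By the law of large numbers, almost surely that many excursions are complete by time $n$ for all large $n$. The Borel-Cantelli lemma finishes the proof. $\square$

**Proposition 2.1.** *Assume (H1)–(H4). Fix $\varepsilon>0$ and an initial ranking with $\|r_s-\hat r\|<\varepsilon$. Let $\tau$ be the first $n$ with $\|R_n-\hat r\|>\varepsilon$. Then*
$$\lim_{\eta\to0}\ \eta\ln\mathrm E(\tau)=\frac{\varepsilon^2}2.$$

*Proof.* Put $U:=1/\gamma\ge1$. Non-zero elements of $D$ have length at least $1$, so parts (iv) and (ii) of lemma 1.1 give
$$\mathbf PU(r)=U(r)\sum_z\mu_r(-z)\,e^{\eta\|z\|^2/2}\ge U(r)+\frac\eta{2\kappa}.$$
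Optional stopping yields
$$\mathrm E(\tau)\le\frac{2\kappa}\eta\,e^{(\varepsilon+\eta\ell)^2/2\eta}.$$

For the lower bound, let $0<\delta<\varepsilon$ and $\eta\le1$. Let $y$ be a grid point with $\|y-\hat r\|\le\delta$. By theorem 2.2(i), with a constant depending on $\varepsilon$,
$$\mathrm P_y(\tau\le n)\le\frac n{\pi_\eta(y)}\sum_{\|r-\hat r\|>\varepsilon}\pi_\eta(r)\le Cn\,\eta^{-N}e^{-(\varepsilon^2-\delta^2)/2\eta}.$$
Hence $\mathrm E_y(\tau)\ge C^{-1}\eta^Ne^{(\varepsilon^2-\delta^2)/2\eta}$. By (2.5) and (2.9), the chain started at $r_s$ reaches such a point $y$ before time $\tau$ with probability tending to one. Apply the strong Markov property, let $\eta\to0$, and then let $\delta\to0$. $\square$

# Chapter 3. Interpretation of the results

Section 3.1 explains what the theorems say about a learner. Section 3.2 shows that the first two hypotheses cannot simply be dropped, and section 3.3 lists what remains open.

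## 3.1 An isotropic learner

Under (H1)–(H3), the largest excursions of a learner are governed by the gain alone. By theorem 2.3, the highest rank that any given constraint attains within $n$ steps is almost surely $\sqrt{2\eta\ln n}$ up to a bounded error. A constraint that is active in every competition and one that is active only for a rare input obey the same law. They may differ in the bounded error and in the time it takes for the law to set in.

The reason can be read off from lemma 1.1. A large step against the drift requires the learner to generate an output that its own grammar makes improbable. The logarithmic cost of doing so is about $\langle r,z\rangle$ for the best outward steps, and this matches the increase of $\|r\|^2/2\eta$. The frequencies of inputs and outputs contribute only a bounded amount per step.

For data generated by a ranking, proposition 2.1 quantifies the risk of straying noted by Fischer (2005). For small gain, an error of size $\varepsilon$ takes $\exp\big((\varepsilon^2/2+o(1))/\eta\big)$ steps on average to appear, whatever the grammar.

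## 3.2 Unattested candidates and infinite generators

**Example 1.** *Unattested candidates.* Take one input, one constraint, and three candidates with $0$, $1$ and $2$ violations. Let the data consist of the middle candidate only. The chain moves up by $\eta$ with probability $e^{-2r}/Z_r$ and down by $\eta$ with probability $1/Z_r$. Detailed balance gives
$$\pi_\eta(r)\propto Z_r\,e^{-r(r-\eta)/\eta}.$$
The quadratic term is twice that of theorem 2.1. $\Diamond$

**Example 2.** *Infinitely many inputs.* Let input $j\in\mathbb N$ have probability proportional to $j^{-4}$. Give it two equally frequent candidates, with $0$ and $j$ violations of a single constraint, and start at $r_s=0$. Then $\mu_0(j)\ge j^{-4}/C$. Any stationary distribution satisfies $\pi_\eta(\eta j)\ge\pi_\eta(0)\,\mu_0(j)$ with $\pi_\eta(0)>0$, so its tails cannot be Gaussian. $\Diamond$

## 3.3 Possible extensions and conclusions

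We have not determined the term of order $\|r\|$ in $\ln\pi_\eta(r)$ at fixed gain, except in proposition 1.1. Nor have we found the general quadratic term when some candidates are unattested. The constants supplied by appendix A can be large when there are many constraints, and we make no claim that they are optimal.

For finite grammars with all candidates attested, the question of the introduction has a single answer. In the directions in which it can move, Jäger's algorithm fills a Euclidean ball whose radius is fixed, up to a bounded error, by the gain and the number of learning steps.

# Appendix A. A convex body adapted to the update vectors

The construction below is of the type used by Amaldi and Hauser (2005). We prove the property of its normals that lemma 2.1 requires.

**Lemma A.1.** *Let $D\subset\mathbb R^N$ be a finite set spanning $\mathbb R^N$. There is a compact convex set $K$ containing $0$ with the following property. If $v$ is an outer normal of $K$ at $y\in K$, and $z\in D$, then*
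$$\langle v,z\rangle>0\quad\Longrightarrow\quad\langle y,z\rangle\ge1.$$

*Proof.* Let $\mathcal E$ be the finite family of subspaces spanned by subsets of $D$, including $\{0\}$. For $E\in\mathcal E$, let $Q_E$ be the orthogonal projection onto $E^\perp$. Set
$$\ell:=\max_{z\in D}\|z\|,\qquad\vartheta:=\min\{\|Q_Ez\|\mid E\in\mathcal E,\ z\in D\setminus E\}>0.$$
Define $a_0:=0$ and $a_{j+1}:=a_j+(1+\ell\sqrt{a_j})^2/\vartheta^2$, and put
$$K:=\big\{y\ \big|\ \|Q_Ey\|^2+a_{\dim E}\le a_N+1\ \text{ for all }E\in\mathcal E\big\}.$$
This set is closed and convex, and the inequality for $E=\{0\}$ makes it bounded.

All the inequalities are strict at $0$. By the Karush-Kuhn-Tucker theorem, every outer normal at $y$ is therefore a non-negative combination of the vectors $Q_Ey$ whose inequalities are tight at $y$.

Suppose $\langle v,z\rangle>0$. Then $\langle Q_Ey,z\rangle>0$ for some tight $E$, and in particular $z\notin E$. Let $j:=\dim E$ and $E':=E+\mathbb Rz\in\mathcal E$. Comparing the inequalities for $E$ and $E'$ gives
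$$\frac{\langle Q_Ey,z\rangle^2}{\|Q_Ez\|^2}=\|Q_Ey\|^2-\|Q_{E'}y\|^2\ge a_{j+1}-a_j.$$
Hence $\langle Q_Ey,z\rangle\ge1+\ell\sqrt{a_j}$.

Comparing the inequalities for $E$ and $\{0\}$ gives
$$\|y-Q_Ey\|^2=\|y\|^2-\|Q_Ey\|^2\le a_j.$$
Therefore $\langle y,z\rangle\ge\langle Q_Ey,z\rangle-\ell\sqrt{a_j}\ge1$. $\square$
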